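# What Paraphrase Clouds Can Identify about Semantic Attackability

Claude

*Autonomous unpublished manuscript*

## Abstract

The attackability certificates of Anthony and Salehzadeh Nobari assume that the local geometry of every sampled text is known. In a $q$-dimensional paraphrase chart, this costs $q$ Jacobian–vector products per text. We determine how far that cost can fall when the number of texts is unlimited.

We first show that $K$ random paraphrase directions per text identify exactly as much about a population as all adaptive procedures with $K$ forward or backward passes per text. We then construct populations of very different attackability on which every such procedure has exactly the same output law. If the proxy metric has condition number at most $\kappa$, the attackability curve is identified up to a budget factor $\tanh(K\operatorname{artanh}\kappa^{-1/2})$, and this factor is sharp once $q\gg K\log 2K$. Identifying upper quantiles of the attackability index within a factor $\theta$ has the threshold
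$$K=\frac{\log q+O(1)}{2\operatorname{arsinh}\sqrt{(\theta-1)/\kappa}},$$
as long as this is at most a fixed fraction of $q$. Without backward passes, however, polynomially many texts suffice only if $K$ is proportional to $q$.

## 1 Introduction

A semantic adversarial attack exploits a disagreement between two embeddings: a paraphrase stays close to the original text under a proxy model and moves far under the target model. Anthony and Salehzadeh Nobari (2026), henceforth [AS], describe this disagreement by a matrix pencil built from the two Jacobians. Its top eigenvalue is the attackability index $\lambda^*(x)$. A related quantity $\Sigma_w(x)$ determines the fraction $\mathcal A_w(\eta)$ of texts on which a readout $w$ can be flipped at budget $\eta$ in the linearised model. Their Theorem 4.2 bounds this fraction using a quantile of $\lambda^*$, and their Theorem 4.4 estimates it at rate $n^{-1/2}$ from $n$ texts.

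Both results treat the local geometry as observed. Computing it as in [AS] takes $q$ forward passes per text, and their covering condition for random search takes exponentially many candidates in $q$. Their experiments work with a random slice of directions, or with a cloud of a few dozen paraphrases. Yet the quantities of interest concern the population, so no individual text needs to be measured accurately. Could a few measurements on each of very many texts be enough?

We answer this question with sharp thresholds. Below them, there are two populations, one robust and one fragile, whose measurements have identical laws. No sample size, search strategy or bias correction can then separate the two. Above the thresholds, random clouds already identify the quantity in question. In particular, at fixed conditioning, order $\log q$ paraphrases per text identify upper quantiles of $\lambda^*$ within a constant factor. Using this information without gradients takes superpolynomially many texts until the cloud size is proportional to $q$.

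The closest theoretical work concerns matrix–vector queries to a single matrix. Simchowitz et al. (2018) and Braverman et al. (2020) prove adaptive lower bounds for eigenvalue problems and regression. Chewi et al. (2024) and Dereziński et al. (2026) use randomly rotated matrices whose spectra nearly match in low moments; see also Chen et al. (2026). The orders of magnitude of our thresholds are familiar from this literature, and we borrow its use of moment matching.

Those arguments make two transcript laws close, which leaves open what repeated sampling can achieve. Indeed, two fixed sets of singular values can always be distinguished with one pass per text, because the law of $\|Jg\|^2$ for Gaussian $g$ determines the singular values of $J$. We randomise the multiplicities so that the transcript laws become equal. Our construction needs dimension of order $K\log K$, or order $K$ for the index. The general degree-$K$ bound of Dereziński et al. (2026, Theorem 2.4) needs dimension at least of order $K^6$.

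Several other ingredients have precedents. Childs et al. (2021) relate quantum matrix–vector queries over finite fields to Fourier coefficients of low rank. Tian et al. (2017) study populations of coins with few tosses per coin, and Kong and Valiant (2017) estimate spectral moments from few random vectors. Our positive results use classical Chebyshev filters (Kuczyński and Woźniakowski, 1992; Greenbaum, 1997). For one matrix, linear lower bounds for non-adaptive norm estimation are known (Li et al., 2014; Sun et al., 2019). We show that such a bound survives any polynomial number of independent matrices.

Section 2 defines the measurement model. Section 3 proves that random clouds and adaptive procedures identify the same information, and gives a general construction of indistinguishable populations. Sections 4 and 5 apply it to the attackability curve and the attackability index. Section 6 bounds the sample size needed without gradients, and Section 7 concludes. All proofs are in the appendix.

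## 2 Setup

Following [AS], a text $x$ has base embeddings $\mathbf e=(e_M(x),e_P(x))$ and Jacobians $J_M,J_P$, each with $q$ columns. Here $q$ counts all the local directions available to the adversary, of which a cloud explores only some. Put
$$A=J_M^\top J_M,\qquad B=J_P^\top J_P,\qquad \lambda^*=\max_{u\ne0}\frac{u^\top Au}{u^\top Bu}.$$
For an affine readout with unit weight vector $w$ and margin $\gamma_w$, put
$$\Sigma_w=w^\top J_MB^{-1}J_M^\top w,\qquad \mathcal A_w(\eta)=\mathbb P\big[\gamma_w<\eta\sqrt{\Sigma_w}\big].$$

Let $J$ be the matrix obtained by stacking $J_M$ on $J_P$. A *population* is a Borel law of $(\mathbf e,J)$. For $\kappa\ge1$, let $\mathfrak D(q,\kappa)$ be the class of populations with
$$\kappa^{-1}I\preceq B\preceq I\quad\text{almost surely}.$$
Thus $\kappa$ measures how well the proxy metric is known in advance. When it is known exactly, whitening the chart gives $\kappa=1$.

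### 2.1 Passes, audits and clouds

A *forward pass* chooses $u$ and returns $Ju$, the pair of linearised displacements caused by the paraphrase $u$. A *backward pass* chooses $v$ and returns $J^\top v$, the gradient of one scalar function of the two embeddings.

**Definition 2.1 (Audits and random clouds).** An *audit* draws $n$ independent texts, observes their base embeddings, and makes passes on them in any order. Each choice is a Borel function of all earlier observations and a random seed. The audit has *depth* $K$ if it makes at most $K$ passes on each text. A *random cloud of size $K$* is the observation $(\mathbf e,G,JG)$, where $G$ is an independent $q\times K$ standard Gaussian matrix.

Orthonormalising $G$ turns a random cloud into a random slice of the kind used in Section 8.2 of [AS].

**Remark 2.2 (Realising the examples).** In our examples $\mathbf e$ is constant, and $J_M,J_P$ are $q\times q$. Up to a zero row, these are the Jacobians of the smooth charts
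$$E_M(u)=e_M+J_Mu,\qquad E_P(u)=\frac{(1,J_Pu)}{\|(1,J_Pu)\|}.$$
One forward pass determines both maps exactly at $u$, so the lower bounds also cover nonlinear evaluations. To obtain a discrete text space, draw $n'$ texts independently from the population and use the uniform law on them. An audit of $n$ texts sees a repeat with probability at most $n^2/n'$, and otherwise sees independent draws.

Throughout, $T_K$ is the Chebyshev polynomial of degree $K$, so that $T_K(\cosh t)=\cosh Kt$. The vector $\zeta$ is uniform on the unit sphere of $\mathbb R^q$.

## 3 Equivalent Populations

On a single text, adaptive passes can be much more useful than random ones. For identifying a population, they give no advantage.

**Theorem 3.1 (Random clouds identify everything that audits identify).** *For two populations $P_0,P_1$ and $K\ge1$, the following are equivalent.*

*(a) A random cloud of size $K$ has the same law under both.*

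*(b) The expectation of $\exp\big(i\langle s,\mathbf e\rangle+i\langle\Theta,J\rangle\big)$ is the same under both, for every $s$ and every matrix $\Theta$ of rank at most $K$.*

*(c) Every audit of depth $K$, on any number of texts, has the same transcript law under both.*

We call such populations *$K$-equivalent*. A small example shows how they can differ.

**Example 3.2 (One paraphrase per text).** Let $q=4$, $B=I$ and $\theta>1$, with all singular vectors uniformly random. Under $P_1$, the spectrum of $A$ is $(0,0,\theta,\theta)$. Under $P_0$, it is $(0,0,1,1)$ with probability $1/\theta$ and $(1,1,\theta,\theta)$ otherwise. For each of these spectra and each unit $u$, the variable $u^\top Au$ is uniform between the two eigenvalues. It is therefore uniform on $[0,\theta]$ in both populations.

This is the simplest knot-insertion identity for B-splines (Curry and Schoenberg, 1966; Micchelli, 1980). We use the same principle for pencils and arbitrary $K$.

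Let $\mathcal T$ be a finite set of *types* $t=(a,b)\in[0,\infty)\times[\kappa^{-1},1]$. Take nonnegative integers $m=(m_t)$ with $2\sum_tm_t\le q$. Form diagonal matrices $D_A,D_B$ whose entries equal $(a,b)$ in $2m_t$ positions for each type $t$, and $(0,1)$ in the remaining positions. Set
$$J_M=O_1D_A^{1/2}V^\top,\qquad J_P=O_2D_B^{1/2}V^\top,\tag{3.1}$$
where $O_1,O_2,V$ are independent Haar orthogonal matrices. Any law of $m$ then defines a population in $\mathfrak D(q,\kappa)$.

**Lemma 3.3 (Random deletion).** *Let $\mu,\nu$ be probability laws on $\mathcal T$ with the same moments of total degree at most $K$, and let $*$ be a type with $\mu(*)=0$. Let $N$ and $(M_t)$ be positive integers with $2(\sum_tM_t-N)\le q$. Consider two ways of drawing $N$ types.*

- *Scheme 1 draws independently from $\mu$.*
- *Scheme 0 draws from $\nu$ until $*$ has appeared $M_*$ times, and from $\mu$ afterwards.*

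*Let $m_t$ be $M_t$ minus the number of draws of $t$. Suppose that*
$$\Delta:=\sum_{t\ne*}\mathbb P\big[\operatorname{Bin}\big(N-1,\max\{\mu(t),\nu(t)\}\big)\ge M_t\big]<1.$$
*Then the two laws of $m$ can each be changed by at most $(N+1)\Delta$ in total variation so that $0\le m\le M$ always holds and the resulting populations are $K$-equivalent.*

The error $\Delta$ affects only how closely the populations follow the two schemes. Their equivalence is exact.

The mechanism is as follows. In the Laplace transform of a cloud's Gram matrices, each doubled eigenvalue contributes the reciprocal of a polynomial of degree $K$ in its type. Deleting it multiplies the transform by that polynomial. A random deletion therefore shows only the first $K$ moments of the deleted type.

## 4 Identification of the Attackability Curve

For $\kappa>1$, define
$$\rho_K=\tanh\big(K\operatorname{artanh}\kappa^{-1/2}\big).$$
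Write $\mathcal A_w^i$ for the attackability curve of $P_i$.

**Theorem 4.1 (Sharp resolution of the attackability curve).**

*(i) If $P_0,P_1\in\mathfrak D(q,\kappa)$ are $K$-equivalent, then for every readout and every $\eta>0$,*
$$\mathcal A^1_w(\rho_K\eta)\le\mathcal A^0_w(\eta).$$

*(ii) For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, independent of $\kappa$, with the following property. If $q\ge C_\varepsilon K\log 2K$, there are $K$-equivalent $P_0,P_1\in\mathfrak D(q,\kappa)$ such that, for every unit $w$,*
$$P_1[\Sigma_w\ge1]\ge1-\varepsilon,\qquad P_0\big[\Sigma_w\le(1+\varepsilon)^2\rho_K^2\big]\ge1-\varepsilon.$$

Give every text in (ii) margin one. At each budget
$$1<\eta\le\frac1{(1+\varepsilon)\rho_K},$$
one population has attackability at least $1-\varepsilon$, and the other has attackability at most $\varepsilon$. When $K\ll\sqrt\kappa$, this range of budgets spans a factor of about $\sqrt\kappa/K$. Hence the gap between finite-search and continuous attackability in Section 7 of [AS] cannot in general be closed by extrapolating from the observed searches.

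The proof of (i) gives a depth-$K$ audit that estimates a curve lying between $\mathcal A_w(\rho_K\eta)$ and $\mathcal A_w(\eta)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it attains uniform error $\alpha$ with probability $1-\delta$ from $\lceil\log(2/\delta)/(2\alpha^2)\rceil$ texts. One might hope to improve the resolution by examining a few texts deeply and many more cheaply. Exact equivalence rules this out.

**Corollary 4.2 (Shallow measurements cannot replace deep ones).** *Let $0<\varepsilon\le\alpha\le1/12$, $0<\delta<1/4$, $q\ge C_\varepsilon K\log2K$ and $\rho>(1+\varepsilon)\rho_K$. Suppose that, for every population in $\mathfrak D(q,\kappa)$, an audit returns with probability at least $1-\delta$ a curve satisfying*
$$\mathcal A_w(\rho\eta)-\alpha\le\widehat{\mathcal A}(\eta)\le\mathcal A_w(\eta)+\alpha\quad\text{for all }\eta>0.$$
*If it makes more than $K$ passes on at most $n_0$ texts, then, whatever the total number of texts,*
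$$n_0\ge\frac{\log(1/(4\delta))}{48\alpha^2}.$$

## 5 Identification of the Attackability Index

The readout-free certificates of [AS], Theorem 4.2 and Corollary 6.6, require a level $\Lambda$ with $\mathbb P[\lambda^*>\Lambda]\le\beta$. By rescaling the target we may take $\Lambda=1$. For $\theta>1$ and $\kappa\ge1$, define
$$\phi=\operatorname{arsinh}\sqrt{(\theta-1)/\kappa}.$$

**Theorem 5.1 (Identified tail of the index).**

*(i) If $P_0,P_1\in\mathfrak D(q,\kappa)$ are $K$-equivalent, then*
$$P_0[\lambda^*>1]\ \ge\ \mathbb P\big[|\zeta_1|>\operatorname{sech}K\phi\big]\cdot P_1[\lambda^*\ge\theta].$$

*(ii) Let $\varepsilon\in(0,1)$, $q\ge q_0(\varepsilon)$ and $K\le\varepsilon q/40$. There are $K$-equivalent $P_0,P_1\in\mathfrak D(q,\kappa)$ with*
$$P_1[\lambda^*=\theta]\ge1-\frac1q,\qquad P_0[\lambda^*>1]\le(\tanh K\phi)^{(1-\varepsilon)q}+\frac1q.$$

*(iii) For every $q\ge2K+2$, there are $K$-equivalent $P_0,P_1\in\mathfrak D(q,\kappa)$ with*
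$$P_1[\lambda^*=\theta]=1,\qquad P_0[\lambda^*>1]=(\tanh K\phi)^{2\lfloor(q-2)/(2K)\rfloor}.$$

To compare (i) and (ii), let $K=o(q)$ and $q\operatorname{sech}^2K\phi\to s$. The coefficient in (i) tends to $\mathbb P[\chi_1^2>s]$. With $\varepsilon\to0$ slowly, the bound in (ii) tends to $\mathbb P[\chi_2^2>s]$. Both bounds therefore change from zero to one in the same window.

For $\beta\in(0,1/2)$, checking a quantile within a factor $\theta$ amounts to testing
$$H_0:\ \mathbb P[\lambda^*>1]\le\beta\qquad\text{against}\qquad H_1:\ \mathbb P[\lambda^*\ge\theta]\ge2\beta.\tag{5.1}$$
An audit *solves* (5.1) if it errs with probability at most $1/3$ on every population in $\mathfrak D(q,\kappa)$ that satisfies either hypothesis.

**Corollary 5.2 (Threshold cloud size).** *Let $q\ge q_0(\beta)$. If*
$$K\le\min\left\{\frac q{80},\ \frac{\log q-\log\log(2/\beta)}{2\phi}\right\},$$
*then the two hypotheses contain $K$-equivalent populations, so no audit of depth $K$ solves (5.1). If*
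$$K\ge\min\left\{q,\ \frac{\log q+\log64}{2\phi}\right\},$$
*then a finite number of random clouds of size $K$ solves (5.1).*

**Remark 5.3 (A numerical instance).** The proxy in [AS] has dimension 384, which permits $q=383$, and their median cloud size is 35. Take these values with $\kappa=10^4$. Part (iii) gives one population with $\lambda^*=10$ on every text and another with $\lambda^*\le1$ on more than 91% of texts. No audit with 35 passes per text distinguishes them.

## 6 Sample Size without Gradients

With backward passes, the statistic in the proof of Theorem 5.1(i) solves (5.1) at the upper threshold of Corollary 5.2 using $O(1/\beta)$ texts. Random clouds identify the same information, but extracting it is far more expensive.

**Theorem 6.1 (Forward passes need superpolynomially many texts).** *Fix $\theta>1$ and $\beta\in(0,1/2)$. There are $c>0$ and $q_0$ such that the following holds for $q\ge q_0$ and $\log q\le K\le cq$. If an audit solves (5.1) with $n$ texts, at most $K$ forward passes on each, and no backward passes, then*
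$$\log n\ \ge\ c\max\left\{\log q\cdot\log\frac qK,\ \Big(\frac qK\Big)^{1/4}\right\}.$$
*This holds even if $J_P=I$ is known.*

For fixed $\theta,\kappa,\beta$, gradient-free audits thus have three regimes:

- Below $K=(\log q)/(2\phi)-O(1)$, no number of texts suffices.
- From $K=(\log q)/(2\phi)+O(1)$, finitely many texts suffice, but their number is superpolynomial in $q$ as long as $K=o(q)$.
- At $K=q$, a constant number suffices.

In particular, the $q$ forward passes per text used in [AS] are optimal up to a constant factor among gradient-free audits of polynomial size.

## 7 Discussion

The population guarantees of [AS] have two separate costs: the number of texts and the number of passes per text. We have found the least possible value of the second, and shown that increasing the first cannot compensate for falling below it. In the worst case, a narrow confidence band computed from shallow measurements need not locate the true attackability curve more precisely than the factor $\rho_K$.

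The examples are worst-case populations. They do not show that a particular deployed classifier is hard to audit, and assumptions such as rapid spectral decay may allow smaller clouds. The model also assumes that candidates depend on a text's Jacobians only through the observations made. A paraphrase generator with further knowledge of those Jacobians is outside its scope.

Two quantitative questions remain open. Theorem 5.1 places the limiting transition between the $\chi_1^2$ and $\chi_2^2$ tails without determining it. Theorem 6.1 gives a lower bound on the sample size in the intermediate regime, where our upper bound establishes only finiteness.

## A Proofs

### A.1 Proof of Theorem 3.1

A random cloud is the transcript of an audit of depth $K$, so (c) implies (a).

Assume (a), and let $\Phi_j(s,\Theta)$ be the expectation in (b) under $P_j$. For a fixed matrix $X$ with $K$ columns,
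$$\mathbb E_j\big[\exp(i\langle s,\mathbf e\rangle+i\langle X,JG\rangle)\mid G\big]=\Phi_j(s,XG^\top).$$
The two right-hand sides agree for almost every $G$, and hence for every $G$ by continuity. Every matrix of rank at most $K$ has the form $XG^\top$. This proves (b).

Now assume (b). Say that two laws of $J$ *agree to rank $k$* if their characteristic functions agree on matrices of rank at most $k$. Suppose this holds with $k\ge1$, and let $Y$ be the answer to a fixed forward or backward pass. For every $s$, we have $\langle s,Y\rangle=\langle\Theta_s,J\rangle$ with $\operatorname{rank}\Theta_s\le1$. Thus, whenever $\operatorname{rank}\Theta\le k-1$, the two complex measures
$$F\longmapsto\mathbb E\big[\exp(i\langle\Theta,J\rangle)\mathbf 1\{Y\in F\}\big]$$
have the same Fourier transform, and so are equal.

Taking $\Theta=0$ shows that $Y$ has the same law in both cases. Next let $\Theta$ range over a countable dense set of matrices of rank at most $k-1$. Outside a single null set of values of $Y$, the conditional characteristic functions agree on that set. By continuity, the conditional laws agree to rank $k-1$. The same argument with $Y=\mathbf e$ shows that, under (b), the conditional laws of $J$ given $\mathbf e$ almost surely agree to rank $K$.

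It remains to prove the following claim, since we may condition on the base embeddings and the seed.

*Claim.* If $Q_i,Q_i'$ agree to rank $k_i$, then a deterministic audit making at most $k_i$ passes on text $i$ has the same transcript law under $\bigotimes_iQ_i$ and $\bigotimes_iQ_i'$.

Induct on $\sum_ik_i$. The first answer has the same law in both cases. Given almost any value of that answer, the texts remain independent, and the hypothesis holds with the relevant $k_i$ reduced by one. The induction hypothesis then applies to the rest of the audit. ∎

### A.2 Proof of Lemma 3.3

*Step 1: a criterion for equivalence.* Consider two laws of $m\ge0$ on which $\sum_tm_t$ has the same constant value. We show that their populations are $K$-equivalent if they give the same value to
$$\mathbb E\prod_tL(t)^{-m_t}\tag{A.1}$$
for every polynomial $L$ of total degree at most $K$ that is positive on $\mathcal T$.

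For positive semidefinite $K\times K$ matrices $X_0,X_1,X_2$, the function
$$L(a,b)=\det(I+X_0+aX_1+bX_2)$$
is such a polynomial. The rows of $V^\top G$ are independent standard Gaussian vectors, so
$$\mathbb E\Big[\exp\Big(-\tfrac12\operatorname{tr}\big(X_0G^\top G+X_1G^\top AG+X_2G^\top BG\big)\Big)\,\Big|\,m\Big]=L(0,1)^{\sum_tm_t-q/2}\prod_tL(t)^{-m_t}.$$
By uniqueness of Laplace transforms, the three Gram matrices of $(G,J_MG,J_PG)$ have the same joint law in both populations.

By (3.1), the law of this triple is invariant under left multiplication of its three members by separate orthogonal matrices. The Gram matrices determine the orbit under that action, so their law determines the law of the triple. The random clouds therefore have the same law.

*Step 2: comparing the schemes.* Introduce variables $z=(z_t)$, and put $\hat\mu=\sum_t\mu(t)z_t$ and $\hat\nu=\sum_t\nu(t)z_t$. Let $k^{(j)}$ be the vector of counts after $j$ draws of Scheme 0, and define
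$$H_j=\mathbb E\big[z^{k^{(j)}}\big]\,\hat\mu^{N-j}.$$
Then $H_0$ and $H_N$ are the generating polynomials of the counts in Schemes 1 and 0 respectively. Moreover,
$$H_{j+1}-H_j=(\hat\nu-\hat\mu)W_j,\qquad W_j=\mathbb E\big[z^{k^{(j)}}\mathbf 1\{k_*^{(j)}<M_*\}\big]\,\hat\mu^{N-1-j}.$$

Write $\sum_{j<N}W_j=W'+W''$, where $W'$ consists of the monomials $z^k$ with $k_t<M_t$ for all $t$. Every monomial of $W_j$ has $k_*<M_*$. Each of the $N-1$ draws described by $W_j$ equals $t$ with conditional probability at most $\max\{\mu(t),\nu(t)\}$. Binomial domination and a union bound give $W''(\mathbf 1)\le N\Delta$. The same argument shows that either scheme violates $k\le M$ with probability at most $\Delta$.

*Step 3: removing impossible deletions.* Summing over $j$ gives
$$(H_N+\hat\mu W'')-(H_0+\hat\nu W'')=(\hat\nu-\hat\mu)W'.\tag{A.2}$$
Both brackets have nonnegative coefficients, and the right-hand side contains only monomials with $k\le M$. We may therefore remove all other monomials from both brackets without changing their difference.

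Evaluating at $z=\mathbf 1$ shows that the remaining polynomials have equal total mass. This mass lies in $[1-\Delta,1+N\Delta]$. Normalise them to obtain two laws of $k$, and hence of $m=M-k$. An event of probability $p$ under a scheme now has probability at least
$$\frac{\max\{p-\Delta,0\}}{1+N\Delta}\ge p-(N+1)\Delta,$$
which gives the total variation bound.

Finally substitute $z_t=L(t)$. The moment condition gives $\hat\nu-\hat\mu=0$, so the two new laws give the same expectation to $\prod_tL(t)^{k_t}$. Multiplying by $\prod_tL(t)^{-M_t}$ verifies the criterion (A.1). ∎

### A.3 Two standard tools

*Alternating passes.* Let $H=J^\top DJ$ for a known symmetric matrix $D$, and let $u$ be a known vector. Then $k$ passes determine $u^\top f(H)u$ for every polynomial $f$ of degree at most $k$. Indeed, $2j$ passes give $u_j=H^ju$, and hence $u^\top H^{2j}u=\|u_j\|^2$. One further pass gives $u^\top H^{2j+1}u=(Ju_j)^\top D(Ju_j)$. Both $B$ and $A-B$ have this form.

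*Chebyshev weights.* For $0\le l\le K$, let $x_l=\cos(l\pi/K)$. Let $\omega_l=1/K$, except that $\omega_0=\omega_K=1/(2K)$. Discrete orthogonality of Chebyshev polynomials gives
$$\sum_l(-1)^l\omega_lR(x_l)=0\qquad(\deg R<K).\tag{A.3}$$
For $y=\cosh2\varphi$ with $\varphi>0$, put $v_l=\omega_l/(y-x_l)$. Let $s_0$ and $s_1$ be the sums of $v_l$ over even and odd $l$. Applying (A.3) to $R(x)=(L(y)-L(x))/(y-x)$ gives
$$\sum_{l\text{ even}}v_lL(x_l)=\sum_{l\text{ odd}}v_lL(x_l)+(s_0-s_1)L(y)\qquad(\deg L\le K).$$
The choice $L=T_K$ yields $s_0+s_1=(s_0-s_1)\cosh2K\varphi$, so
$$s_1/s_0=\tanh^2K\varphi.\tag{A.4}$$
Consequently the probability laws
$$\mu^\circ=\sum_{l\text{ even}}\frac{v_l}{s_0}\delta_{x_l},\qquad \nu^\circ=\sum_{l\text{ odd}}\frac{v_l}{s_0}\delta_{x_l}+\operatorname{sech}^2(K\varphi)\,\delta_y\tag{A.5}$$
have the same moments up to degree $K$.

### A.4 Proof of Theorem 4.1

Use Section A.3 with $\varphi=\operatorname{artanh}\kappa^{-1/2}$, so that $y=(\kappa+1)/(\kappa-1)$ and $s_1/s_0=\rho_K^2$. Put $h=(1-\kappa^{-1})/2$. The map $x\mapsto h(y-x)$ sends $[-1,1]$ onto $[\kappa^{-1},1]$.

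*Part (i).* The function
$$f(b)=\frac{T_K(y)-T_K(y-b/h)}{(T_K(y)+1)\,b}$$
is a polynomial of degree $K-1$. It satisfies $\rho_K^2/b\le f(b)\le1/b$ on $[\kappa^{-1},1]$. One backward pass gives $g=J_M^\top w$, and $K-1$ further passes give $\widehat\Sigma=g^\top f(B)g$. Thus $\rho_K^2\Sigma_w\le\widehat\Sigma\le\Sigma_w$, and
$$\mathcal A_w(\rho_K\eta)\le\mathbb P\big[\gamma_w<\eta\widehat\Sigma^{1/2}\big]\le\mathcal A_w(\eta).$$
By Theorem 3.1, the middle term is the same for both populations.

*Part (ii), Step 1: the construction.* Let $b_l=h(y-x_l)$. The law $\nu$ gives mass $\omega_l$ to $(h,b_l)$ when $l$ is even, and to $(0,b_l)$ when $l$ is odd. The law $\mu$ does the opposite. If $L$ has total degree at most $K$, then $L(h,b)-L(0,b)$ has degree less than $K$ in $b$. By (A.3), $\mu$ and $\nu$ therefore have the same moments up to degree $K$.

Set $\alpha=\varepsilon/10$, $N=\lfloor q/4\rfloor$ and $*=(h,b_0)$. Take $M_*=\lceil(1-\alpha)N\omega_0\rceil$. For every other type $t$ with second coordinate $b_l$, take $M_t=\lceil(1+\alpha)N\omega_l\rceil$. If $C_\varepsilon$ is large, then $\alpha N\omega_l\ge2$ for all $l$, and
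$$2\Big(\sum_tM_t-N\Big)\le2(1+2\alpha)N+4(K+1)\le q.$$
Chernoff's inequality gives $\Delta\le(2K+2)\exp(-\alpha^2N/(6K))$. Apply Lemma 3.3.

*Step 2: the remaining spectrum.* Let $c_1,\dots,c_q$ be the diagonal entries of $D_AD_B^{-1}$, and let $\tau=\sum_jc_j$. Scheme 1 deletes nothing from the support of $\nu$. Except with probability $(N+1)\Delta$, the population $P_1$ therefore has
$$\tau\ge2(1-\alpha)Ns_0,\qquad \max_jc_j\le\frac1{y-x_0}\le2Ks_0.\tag{A.6}$$

Couple Scheme 0 with $N$ independent draws from $\nu$, and put $N'=\lfloor(1-2\alpha)N\rfloor$. Except with probability $O(K)\exp(-\alpha^2N'/(6K))$, all counts on the support of $\nu$ at times $N'$ and $N$ lie strictly within factors $1\pm\alpha$ of their means.

On this event, $*$ is exhausted by time $N$ but not by time $N'$. Thus $m_*=0$, and for even $l\ge2$,
$$m_{(h,b_l)}\le4\alpha N\omega_l+2\le5\alpha N\omega_l.$$
For odd $l$ we have $m_{(h,b_l)}\le(1+2\alpha)N\omega_l$. Also $v_l\le v_{l-1}$ for even $l\ge2$. Allowing a further exceptional probability $(N+1)\Delta$, the population $P_0$ has
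$$\tau\le2(1+7\alpha)Ns_1,\qquad \max_jc_j\le\frac1{y-x_1}\le2Ks_1.\tag{A.7}$$

*Step 3: the readout.* Given $m$, equation (3.1) shows that $\Sigma_w$ has the law of $\sum_jc_j\zeta_j^2$. Hence $q\Sigma_w$ has mean $\tau$ and variance at most $2\sum_jc_j^2\le2\tau\max_jc_j$. By Chebyshev's inequality, (A.6) and (A.7) respectively imply
$$q\Sigma_w\ge2(1-\alpha)^2Ns_0\qquad\text{and}\qquad q\Sigma_w\le2(1+8\alpha)Ns_1,$$
each except with conditional probability $4K/(\alpha^2N)$.

For absolute constants $c,C>0$, all exceptional probabilities sum to at most
$$C\Big(qK\exp(-c\alpha^2q/K)+\frac K{\alpha^2q}\Big).$$
Since $qK=(q/K)K^2$, this is at most $\varepsilon$ when $q/K\ge C_\varepsilon\log2K$ with $C_\varepsilon$ large enough.

Finally, rescale $J_M$ in both populations so that the lower bound on $\Sigma_w$ becomes one. This preserves equivalence. The upper bound becomes
$$\frac{1+8\alpha}{(1-\alpha)^2}\cdot\frac{s_1}{s_0}\le(1+\varepsilon)^2\rho_K^2.\qquad∎$$

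### A.5 Proof of Corollary 4.2

Take the populations of Theorem 4.1(ii) with margin one, and put $P_s=sP_1+(1-s)P_0$. At $\eta=1/((1+\varepsilon)\rho_K)$, this population has $\mathcal A_w(\rho\eta)\ge s-\varepsilon$ and $\mathcal A_w(\eta)\le s+\varepsilon$. The audit therefore estimates $s$ within $2\alpha$. In particular, it distinguishes $s=\frac12+3\alpha$ from $s=\frac12-3\alpha$ with error at most $\delta$.

Give text $i$ a hidden label $\ell_i\sim\operatorname{Bernoulli}(s)$ specifying its component. Let $F_I$ be the event that exactly the texts in $I$ receive more than $K$ passes. Given all the labels, the transcript law restricted to $F_I$ depends only on $\ell_I$. To see this, halt the audit just before it would make a $(K+1)$st pass on a text outside $I$, and apply the claim in Section A.1 to each finite initial segment of the transcript.

Now reveal $\ell_I$ along with the transcript. On $F_I$, their joint law is a measure independent of $s$, multiplied by $\prod_{i\in I}s^{\ell_i}(1-s)^{1-\ell_i}$. The Hellinger affinity between the two joint laws is therefore
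$$\mathbb E_{s=1/2}\big[(1-36\alpha^2)^{|I|/2}\big]\ge(1-36\alpha^2)^{n_0/2}.$$
A test with both errors at most $\delta$ forces this affinity to be at most $2\sqrt\delta$, by Cauchy–Schwarz on its acceptance and rejection regions. The result follows because $-\log(1-36\alpha^2)\le48\alpha^2$. ∎

### A.6 Proof of Theorem 5.1

*Part (i).* Put $C=I+2(A-B)$, so that $C\succeq-I$. The statistic $Y=\zeta^\top T_K(C)\zeta$ can be computed with $K$ passes. If $\lambda^*\le1$, then $C\preceq I$ and $Y\le1$. If $\lambda^*\ge\theta$, then
$$\lambda_{\max}(C)\ge1+2(\theta-1)/\kappa=\cosh2\phi.$$
Let $u$ be a top unit eigenvector of $C$ in this case. Since $T_K\ge-1$ on $[-1,\infty)$,
$$Y+1\ge2\cosh^2(K\phi)\,\langle\zeta,u\rangle^2.$$
Every population therefore satisfies
$$\mathbb P\big[|\zeta_1|>\operatorname{sech}K\phi\big]\,\mathbb P[\lambda^*\ge\theta]\le\mathbb P[Y>1]\le\mathbb P[\lambda^*>1].$$
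The middle term is the same for $K$-equivalent populations.

*The construction for (ii) and (iii).* Use (A.5) with $\varphi=\phi$. Let $t(x)=(a(x),b(x))$ be the affine map with
$$t(-1)=(0,1),\qquad t(y)=(\theta/\kappa,1/\kappa).$$
Its values on $[-1,y]$ are valid types, and $a(x)-b(x)=(x-1)/2$. Thus each $t(x_l)$ has $a/b\le1$, whereas $*=t(y)$ has $a/b=\theta$.

Let $\mu,\nu$ be the images of $\mu^\circ,\nu^\circ$ under this map, and take $M_*=1$. Scheme 1 always leaves $*$ in place. Scheme 0 leaves it in place with probability $(\tanh K\phi)^{2N}$. It remains to choose $N$ and the numbers $M_l=M_{t(x_l)}$.

*Part (iii).* Take $N=\lfloor(q-2)/(2K)\rfloor$ and $M_l=N$. Then $\Delta=0$ and $2(\sum_tM_t-N)=2(KN+1)\le q$. Lemma 3.3 gives the result.

*Part (ii).* If $K\phi>2\log q$, then $(\tanh K\phi)^q\ge1-2q^{-3}$. The required upper bound is then at least one, and we may take $P_0=P_1$ with $A=\theta I$ and $B=I$. So assume $K\phi\le2\log q$.

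Put $N=\lceil(1-\varepsilon)q/2\rceil$, $\alpha=\varepsilon/4$ and $p_l=v_l/s_0$. Note that $\sum_lp_l\le2$. For $l\le q^{3/4}$, take
$$M_l=\big\lceil(1+\alpha)Np_l+3\alpha^{-1}\log q\big\rceil.$$
The exponential Markov inequality gives
$$\mathbb P[\operatorname{Bin}(N,p_l)\ge M_l]\le\exp\big(Np_l(\alpha+\alpha^2)-\alpha M_l\big)\le q^{-3}.$$

Indices $l>q^{3/4}$ occur only if $K>q^{3/4}$. In that case $\phi\le1$ for large $q$, so $y-1=2\sinh^2\phi\le3\phi^2$. Since $1-x_l\ge2l^2/K^2$,
$$p_l\le\frac{v_l}{v_0}\le\frac{2(y-1)}{1-x_l}\le\frac{12\log^2q}{l^2}.$$
Hence $Np_l\le q^{-1/3}$ for large $q$. Taking $M_l=9$ gives $\mathbb P[\operatorname{Bin}(N,p_l)\ge M_l]\le(Np_l)^9\le q^{-3}$.

It follows that $(N+1)\Delta\le(N+1)(K+1)q^{-3}\le1/q$. Finally,
$$2\Big(\sum_tM_t-N\Big)\le(1-\varepsilon/2)q+18K+O\big(\varepsilon^{-1}q^{3/4}\log q\big)\le q$$
for $K\le\varepsilon q/40$ and $q\ge q_0(\varepsilon)$. Lemma 3.3 completes the proof. ∎

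### A.7 Proof of Corollary 5.2

For the first assertion, apply Theorem 5.1(ii) with $\varepsilon=1/2$. The inequality $\log\tanh t\le-2e^{-2t}$ gives
$$(\tanh K\phi)^{q/2}\le\exp(-qe^{-2K\phi})\le\beta/2.$$
For large $q$, the two populations satisfy $H_0$ and $H_1$ respectively.

For the second assertion, a cloud of size at least $q$ reveals $J$. So suppose that $2K\phi\ge\log(64q)$. Then $\operatorname{sech}K\phi\le1/(4\sqrt q)$. The density of $\zeta_1$ is at most $\sqrt{q/(2\pi)}$ for $q\ge3$, so the coefficient in Theorem 5.1(i) is at least $3/4$. No population in $H_0$ is therefore $K$-equivalent to one in $H_1$.

To obtain a uniform test, fix the embedding dimensions and ignore $\mathbf e$. Compactify the space of admissible matrices $J$ and the space of clouds, each by one point at infinity. As $\|J\|\to\infty$, we have $\lambda^*\to\infty$, and $\|JG\|\to\infty$ in probability. Both $\lambda^*$ and the law of the cloud thus extend continuously.

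The two hypotheses now define weakly compact convex sets of laws, and so do their images as cloud laws. These images are disjoint. Indeed, equal cloud laws force equal masses at infinity and $K$-equivalent normalised finite parts, which would again give $\beta\ge\frac34\cdot2\beta$.

By the Hahn–Banach theorem, some bounded continuous function of the cloud has expectations separated by a positive gap under the two hypotheses. By Hoeffding's inequality, its average over finitely many texts solves (5.1). ∎

### A.8 Proof of Theorem 6.1

Constants in this proof depend only on $\theta$ and $\beta$.

*Step 1: the populations.* Let $\sigma=(1+12\sqrt\theta)^2$. For $m\le q$ and $t_1,\dots,t_m\in[0,\sigma]$, take $J_P=I$ and
$$12J_M=q^{-1/2}\Gamma+\sum_{i=1}^m\sqrt{t_i}\,\xi^{(i)}\zeta^{(i)\top}.\tag{A.8}$$
Here $\Gamma$ is a $q\times q$ standard Gaussian matrix, and the $\xi^{(i)},\zeta^{(i)}$ are independent uniform unit vectors.

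With probability $1-o(1)$, the matrix $q^{-1/2}\Gamma$ and the two matrices with columns $\xi^{(i)}$ and $\zeta^{(i)}$ all have norm at most 3. If all $t_i\le1$, this gives $\lambda^*\le1$. If some $t_i=\sigma$, then $12\,\xi^{(i)\top}J_M\zeta^{(i)}$ has mean $\sqrt\sigma$ and variance at most $(1+\sigma)/q$. In that case $\lambda^*\ge\theta$ with probability $1-o(1)$. Both statements are uniform in $m$ and the $t_i$.

*Step 2: removing adaptivity.* We may assume that the queries on each text are orthonormal. Any mixture of the laws (A.8) is invariant under right multiplication by orthogonal matrices. Given its first $k$ columns, it remains invariant under the orthogonal matrices fixing the first $k$ basis vectors.

Before each pass we may therefore rotate the next query onto the next basis vector, without changing the joint law of the matrices. Thus the audit can be simulated from the first $K$ columns of each $J_M$. If these columns have laws at total variation distance $d$ under two populations, distinguishing the populations requires $n\ge1/(3d)$.

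*Step 3: changing one summand.* We use the usual second-moment calculation for Gaussian mixtures with matching moments, as in Cai and Low (2011). Let $\bar\zeta$ denote the first $K$ coordinates of $\zeta$. Let $\mathsf R_\mu$ be the law of $\sqrt{qt}\,\xi\bar\zeta^\top$ with $t\sim\mu$, and let $\mathsf N_v$ be the law of a $q\times K$ matrix with independent $N(0,v)$ entries.

Suppose that $\mu,\nu$ are laws on $[0,\sigma]$ with equal moments up to degree $j\ge0$. We claim that, if $r\ge4K/q$ and $\sigma^2r/v^2\le1/2$, then
$$\|\mathsf N_v*(\mathsf R_\mu-\mathsf R_\nu)\|_1\le2(\sigma^2r/v^2)^{(j+1)/2}+2e^{-rq/8}.\tag{A.9}$$

By scaling, assume $v=1$. Comparison with a Gaussian vector through Jensen's inequality gives $\mathbb E\exp(q\|\bar\zeta\|^2/4)\le2^{K/2}$. Hence $\mathbb P[\|\bar\zeta\|^2>r]\le e^{-rq/8}$. Discarding this event accounts for the last term of (A.9).

Let $\Pi$ be the remaining part of the signed measure $\mathsf R_\mu-\mathsf R_\nu$. Cauchy–Schwarz with respect to $\mathsf N_1$ gives
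$$\|\mathsf N_1*\Pi\|_1^2\le\iint\exp\langle X,X'\rangle\,d\Pi(X)\,d\Pi(X').$$
Expand the exponential. Odd terms vanish by symmetry, and terms of degree $2k\le2j$ vanish by moment matching. Since $\mathbb E\langle\zeta,x\rangle^{2k}\le(2k-1)!!\,\|x\|^{2k}/q^k$, each remaining term is at most
$$\frac{(q\sigma)^{2k}}{(2k)!}\cdot\frac{(2k-1)!!}{q^k}\cdot\frac{(2k-1)!!\,r^k}{q^k}\le(\sigma^2r)^k.$$
Summing over $k>j$ proves (A.9).

*Step 4: the first bound.* We may increase $K$ to at least $\sqrt q$, since this changes $\log(q/K)$ by at most a constant factor. Use (A.5) with degree $j=\lfloor\log q/(2\log4\sigma)\rfloor$ and $y=2\sigma-1$, and map $x$ to $(x+1)/2$. This gives laws $\mu$ on $[0,1]$ and $\nu$ on $[0,1]\cup\{\sigma\}$ with $j$ matching moments, and
$$\nu(\sigma)\ge(4\sigma)^{-j}\ge q^{-1/2}.$$

In (A.8), take $m=q$ and draw the $t_i$ independently, either all from $\mu$ or all from $\nu$. By Step 1, these populations satisfy $H_0$ and $H_1$ for large $q$. Replace the summands one at a time and apply (A.9) with $v=1$ and $r=4K/q$. This gives
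$$d\le q\Big[(4\sigma^2K/q)^{(j+1)/2}+e^{-K/2}\Big]\le\exp\big(-c'\log q\cdot\log(q/K)\big),$$
provided $K/q$ is below a sufficiently small constant and $q$ is large.

*Step 5: the second bound.* We use the weights of Špalek (2008). Let $\ell=\lceil14/\beta\rceil$ and $D\ge2$. On the $D+1$ nodes
$$\{0,1\}\cup\{\ell i^2:1\le i<D\},$$
let $c_m$ be proportional to $\prod_{m'\ne m}(m-m')^{-1}$, normalised by $c_0=1$. These weights annihilate polynomials of degree less than $D$. Also $c_1<0$, and
$$|c_{\ell i^2}|=\frac2{\ell i^2-1}\cdot\frac{((D-1)!)^2}{(D-1-i)!\,(D-1+i)!}\le\frac4{\ell i^2}.$$
The normalised positive part of $(c_m)$ thus gives mass at least $1-\beta/2$ to $m=0$. The normalised negative part is supported on $m\ge1$. Use these as the two laws of $m$ in (A.8), with every $t_i=\sigma$. If $\ell D^2\le q$, the populations satisfy $H_0$ and $H_1$ for large $q$.

Taylor's formula gives
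$$z^m=\sum_{k<D}\binom mk(z-1)^k+(z-1)^DQ_m(z),$$
where $Q_m$ has nonnegative coefficients and $Q_m(1)=\binom mD\le(e\ell D)^D$. Therefore
$$\sum_mc_mz^m=(z-1)^D\sum_mc_mQ_m(z).$$

Read $z$ as convolution with $\mathsf R_{\delta_\sigma}$, and split $\mathsf N_1$ into $D$ copies of $\mathsf N_{1/D}$. Apply (A.9) with $j=0$ and $r=8K/q$. Since $K\ge\log q$, it gives
$$\|\mathsf N_{1/D}*(\mathsf R_{\delta_\sigma}-\mathsf R_{\delta_0})\|_1\le8\sigma D\sqrt{K/q}.$$
Each part of $(c_m)$ has mass $\frac12\sum_m|c_m|$, so
$$d\le\big(8e\sigma\ell D^2\sqrt{K/q}\big)^D.$$

Choose $D=\lfloor c''(q/K)^{1/4}\rfloor$ with $c''$ sufficiently small. Then $d\le e^{-D}$, and both $\ell D^2\le q$ and the condition of (A.9) hold. Taking the constant $c$ in the theorem small enough ensures $D\ge3$. Step 2 now gives both bounds. ∎
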